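# Ex Ante Persuasion in Sequential Games: Exact Incentives for Many Receivers, and Hardness for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender privately recommends plans to receivers who play a sequential game, and payoffs depend on independently drawn action types. Celli, Coniglio and Gatti state that an optimal *ex ante* persuasive scheme is computable in polynomial time for two receivers. We show that this cannot hold unless NP ⊆ BPP: with two receivers, it is NP-hard to decide whether the sender's optimal utility is 0 or 1.

We replace the statement by a theorem that covers any number of receivers. Suppose that each stage of the game is either a simultaneous move or involves at most two receivers. We give an *exactly* persuasive scheme that earns a $1-\varepsilon$ fraction of the optimum. Its running time is polynomial in the input length, in $1/\varepsilon$, and in the number of type profiles of those actions whose owner moves again in the same stage. In particular, it is a fully polynomial approximation scheme for all multi-stage games with observed actions. Computing the optimal utility exactly takes polynomial time for one receiver, and is #P-hard for two, even with perfect information.

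## 1 Introduction

In *Bayesian persuasion*, an informed sender commits to a rule for disclosing information in order to steer the decisions of others [10]. Celli, Coniglio and Gatti [2] extended the model to receivers who play an extensive-form game. Each action has a random type, and types are independent. A scheme is *ex ante persuasive* if each receiver, before seeing any recommendation, prefers following it to playing alone. The problem of finding the best such scheme for the sender is called OPT-EA. The main theorem of [2] (Theorem 3 there) states that OPT-EA is solvable in polynomial time for at most two receivers. Their Theorem 4 shows NP-hardness for three.

The central difficulty is that a product prior has exponentially many states. The algorithm of [2] replaces it by a prior of small support with the same marginals along every path of the game. This changes what the sender can exploit, and so changes the optimum (Example 1).

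The other techniques we know of do not remove this difficulty. The algorithms of Zhang and Sandholm [17] for games with a mediator work on an explicit game tree, which here would need a branch for each state. Fujii and Sakaue [6] study the same incentive notion for one receiver and explicitly listed states. Dughmi and Xu [5] handle large state spaces for one receiver by sampling, but their scheme is only approximately persuasive.

**Original contributions.** We cut the game into *stages* at the roots of its subgames, and call it *tame* if every stage is a simultaneous move or has at most two movers. Every two-receiver game is tame. Let $\kappa$ be the number of type profiles of the actions whose owner can move again in the same stage.

- Our main result (Theorem 2) is an exactly persuasive $(1-\varepsilon)$-approximation for tame games with any number of receivers. It runs in time polynomial in the input length, $\kappa$ and $1/\varepsilon$. It requires no slack in the incentive constraints. Games with observed actions have $\kappa=1$, even when every action is uncertain.
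- For tame games with arbitrary correlated priors, we obtain an exact algorithm when the prior is listed, and a bicriteria approximation when it can only be sampled (Theorem 1).
- With two receivers and unrestricted $\kappa$, no multiplicative approximation is possible (Theorem 3). This refutes the main theorem of [2] as stated, unless NP ⊆ BPP. It also shows that $\kappa$ cannot be dropped from our running time.
- The optimal utility is computable in polynomial time for one receiver (Proposition 1), and is #P-hard for two receivers with $\kappa=1$ (Theorem 4).

Two ideas are taken from the closest earlier work. One is to fix an outcome and then optimize the receivers' plans separately [2, 3]. The other is to hide the true state among sampled states [5]. The main new ingredients are a decomposable formula for the Lagrangian (Lemma 1), and a way to make random samples reproduce a given vector of incentives *exactly* (Lemma 6).

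## 2 Bayesian Persuasion with Sequential Games

We use the model of [2]. There is a sender $S$ and a set of receivers $\mathcal R=\{1,\dots,n\}$. The receivers play an extensive-form game (EFG) $\Gamma$ with perfect recall and no chance moves. Each action $a$ has a type $\theta_a\in\Theta_a$, drawn independently from a rational distribution $\tilde\pi_a$ of full support. We write $\mu_0$ for the resulting prior on $\Theta=\prod_a\Theta_a$. Only the sender observes $\theta$.

The payoffs $u_S(z,\theta)\ge0$ and $u_i(z,\theta)$ at a leaf $z$ depend on the types of the actions on the path to $z$. As in the auxiliary game of [2], they are listed in a table, with one row for each leaf and each profile of those types. Let $N$ be the input length. Then every path has at most $N$ type profiles, and $\mu_0(\theta)\ge2^{-N}$ for all $\theta$.

### 2.1 Background on EFGs

We write $A(I)$ for the actions at an information set (infoset) $I$. Distinct infosets have distinct actions. A *plan* $\sigma_i\in\Sigma_i$ selects an action at each infoset of $i$. A profile $\sigma\in\Sigma=\prod_i\Sigma_i$ leads to a leaf $z(\sigma)$. Let $\sigma_{-i}[z]\in\{0,1\}$ indicate that $\sigma$ selects every action on the path to $z$ that does not belong to $i$.

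The *sequence* $q_i(h)$ lists the actions of $i$ on the path to node $h$. The set of sequences of $i$ is $Q_i$, and the empty sequence is $q_\emptyset$. By perfect recall, a nonempty sequence is determined by its last action.

Let $Y$ be the cone of nonnegative vectors $y=(y_i)_{i\in\mathcal R}$, with $y_i\in\mathbb R^{Q_i}$, such that $y_i(q)=\sum_{a\in A(I)}y_i(qa)$ whenever $q$ is the sequence leading to an infoset $I$ of $i$. Each $y_i$ is then a nonnegative multiple of the realization plan of a mixed strategy [15]. The dual cone is $Y^*=\{x':\langle y,x'\rangle\ge0\ \ \forall y\in Y\}$.

A node $h$ is *public* if every infoset that meets the subtree of $h$ is contained in it. The root and the leaves are public. The *stage* of a nonterminal public node $h$ consists of the decision nodes whose closest public ancestor (possibly the node itself) is $h$. Its *exits* $E(h)$ are the public nodes whose parent is in the stage. Its *movers* are the receivers who act in it. Every infoset lies in a single stage.

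**Definition 1.** A stage is *simultaneous* if each mover has one infoset in it and every path through the stage meets all these infosets. The game is *tame* if every stage is simultaneous or has at most two movers. An action is *final* if its owner has no later infoset in the same stage following that action. We set
$$\kappa=\prod_{a\text{ not final}}|\Theta_a|.$$

By perfect recall, a stage with one mover is a single node, and hence simultaneous.

### 2.2 Ex ante Persuasiveness

A *scheme* $\varphi$ draws a profile $\sigma\sim\varphi_\theta$ in state $\theta$. Its *value* is $\mathbb E\,u_S(z(\sigma),\theta)$.

**Definition 2.** A scheme is *$\delta$-persuasive* if, for every $i$ and $\sigma_i'\in\Sigma_i$,
$$\mathbb E\big[u_i(z(\sigma),\theta)-u_i(z(\sigma_i',\sigma_{-i}),\theta)\big]\ge-\delta .$$
It is *(ex ante) persuasive* if this holds with $\delta=0$. The largest value of a persuasive scheme is $\mathrm{OPT}$.

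Following [5], an algorithm *implements* $\varphi$ if on input $\theta$ it outputs a sample from $\varphi_\theta$. We allow coins of rational bias. With fair coins, the time bounds hold in expectation.

Let $D=1+\sum_i|Q_i|$, and write vectors in $\mathbb R^D$ as $x=(x^0,x')$. Define $g(\theta,\sigma)\in\mathbb R^D$ by the following identity in $y$:
$$\langle(1,y),g(\theta,\sigma)\rangle=u_S(z(\sigma),\theta)+\sum_i\Big(y_i(q_\emptyset)\,u_i(z(\sigma),\theta)-\sum_z y_i(q_i(z))\,\sigma_{-i}[z]\,u_i(z,\theta)\Big).\tag{1}$$
We extend $g$ linearly to distributions over $\Sigma$. The *signature* of a scheme is $x=\mathbb E\,g(\theta,\varphi_\theta)$. The scheme has value $x^0$, and it is $\delta$-persuasive if and only if
$$\langle y,x'\rangle\ge-\delta\sum_i y_i(q_\emptyset)\qquad\forall y\in Y.\tag{2}$$
For $\delta=0$ this says $x'\in Y^*$. In particular, if $\psi$ is a Nash equilibrium of the game with payoffs $u_i(\cdot,\theta)$, then $g(\theta,\psi)\in\mathbb R_{\ge0}\times Y^*$.

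Define the Lagrangian
$$F(\theta,y)=\max_{\sigma\in\Sigma}\langle(1,y),g(\theta,\sigma)\rangle,\qquad L(y)=\mathbb E_{\theta\sim\mu_0}F(\theta,y).$$
For every $y\in Y$ and every $\theta$,
$$F(\theta,y)\ge0\qquad\text{and}\qquad L(y)\ge\mathrm{OPT}.\tag{3}$$
For the first inequality, draw the plans independently according to $y_i/y_i(q_\emptyset)$, or arbitrarily when $y_i=0$. Each bracket in (1) then has mean zero. For the second, average (1) over an optimal scheme and use (2).

### 2.3 Comparison

The first example locates the gap in [2].

**Example 1.** One receiver chooses between two actions whose types are independent fair bits. Sender and receiver both earn the type of the chosen action, so $\mathrm{OPT}=3/4$. The algorithm of [2] replaces $\mu_0$ by a basic solution of the system that fixes the two marginals. The basic solutions are the uniform distributions on $\{00,11\}$ and on $\{01,10\}$. They give the values $1/2$ and $1$, and each leaves the scheme undefined on half of the states.

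The method of [2] thus applies to two receivers with an explicitly listed prior. Theorem 1(i) extends that result. The second example shows what our main theorem covers in fully polynomial time.

**Example 2.** The following games are tame and have $\kappa=1$:

- games of perfect information, and multi-stage games with observed actions, with any number of receivers and with all actions uncertain;
- games among any number of receivers in which each stage has two movers who act at most once, the second observing an arbitrary function of the first one's action;
- all two-receiver games of imperfect information whose payoff vectors are independent across leaves. To model this, append a forced uncertain move to each leaf.

## 3 Positive Result

We first solve the problem on a weighted list of states. We then show how to draw a list that is good enough for exact incentives. Proofs not given here are in Appendix A. Besides Helly's and Carathéodory's theorems, we use three known results.

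**Fact 1** (ellipsoid method; [8, §§6.4–6.5]). Consider linear inequalities in $D$ variables, each of encoding length at most $b$, accessed through an oracle that returns a violated one. In $\mathrm{poly}(D,b)$ steps and oracle calls, one finds either a solution or an infeasible subsystem made of returned inequalities. If the system describes the dual of a feasible bounded linear program (LP), an optimal solution of that LP with polynomial support can be found in oracle-polynomial time.

**Fact 2** (Meel and de Colnet [12, Theorem 2]). Consider an AND/OR circuit over Boolean literals that is *decomposable*, meaning that the operands of each AND gate involve disjoint sets of variables. Its number of satisfying assignments can be estimated within a factor $1\pm\gamma$, with probability $1-\zeta$, in time polynomial in its size, $1/\gamma$ and $\log(1/\zeta)$.

**Fact 3** (Vapnik and Chervonenkis [14]). Take $K=\mathrm{poly}(D,1/\gamma,\log(1/\zeta))$ independent samples from any distribution on $\mathbb R^D$. With probability $1-\zeta$, the empirical frequency of every halfspace is within $\gamma$ of its probability.

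### 3.1 Weighted Lists of States

An *expression* is a tree whose leaves are rational constants and whose gates are binary maxima, binary sums, and *branches*. A branch on action $a$ has one operand for each type in $\Theta_a$, and evaluates to the operand indexed by $\theta_a$. We require that no branch on $a$ lies below another branch on $a$, and that the two operands of a sum never branch on a common action.

Backward induction, one stage at a time, gives the following.

**Lemma 1.** *Let $\Gamma$ be tame and let $y\in Y$ be rational.*

*(i) Given the payoffs in a state $\theta$, a profile $\sigma_y(\theta)$ attaining $F(\theta,y)$ can be computed in deterministic polynomial time.*

*(ii) An expression for $F(\cdot,y)$ can be built in time polynomial in $N$, $\kappa$ and the length of $y$.*

Part (i) is a separation oracle for the dual of the next problem.

**Lemma 2.** *Let $\Gamma$ be tame. Given states $\theta^1,\dots,\theta^K$, rational weights $\omega_k>0$ and a rational $\delta\ge0$, consider the* list LP
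$$\max\Big\{x^0:\ x=\sum_k\omega_k\,g(\theta^k,\psi_k),\ \ \psi_k\text{ a distribution on }\Sigma,\ \ x\text{ satisfies (2)}\Big\}.$$
*It is feasible, and can be solved in deterministic polynomial time.*

We turn list solutions into schemes by a weighted version of the construction in [5]. Let $\nu_1,\dots,\nu_T$ be distributions of full support on $\Theta$, and let $\alpha_1,\dots,\alpha_T>0$ sum to 1. The *random list* has independent entries $\theta^{tk}\sim\nu_t$, for $t\le T$ and $k\le K$, with weights
$$\omega_{tk}=\frac{\alpha_t}{K}\cdot\frac{\mu_0(\theta^{tk})}{\nu_t(\theta^{tk})}.$$
On input $\theta$, the *planted scheme* proceeds as follows.

1. Choose a position $(t,k)$ with probability $\alpha_t/K$, and put $\theta$ there.
2. Sample the other entries of the list.
3. Solve the list LP by the algorithm of Lemma 2, which is not told the position.
4. Recommend $\sigma\sim\psi_{tk}$.

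**Lemma 3.** *The planted scheme is $\delta$-persuasive under $\mu_0$. Its value is the expected optimum of the list LP on the random list.*

These lemmas already handle arbitrary priors, with arbitrary dependence of the payoffs on the state.

**Theorem 1.** *Let $\Gamma$ be tame, with any number of receivers, and let $\mu_0$ be any prior of finite support.*

*(i) If the states and their payoffs are listed, an optimal persuasive scheme can be computed in polynomial time.*

*(ii) If payoffs lie in $[0,1]$ and states can be sampled together with their payoffs, an $\varepsilon$-persuasive scheme of value at least $\mathrm{OPT}-\varepsilon$ can be implemented in time polynomial in the input length and $1/\varepsilon$.*

### 3.2 Sampling the States That Matter

Plain sampling does not suffice when $\delta=0$, because an exponentially rare state may be what keeps a good scheme persuasive. We therefore sample states according to their contribution to $L(y)$.

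The first step combines Fact 2 with the rounding of distribution functions used in approximate knapsack counting [11, 13].

**Lemma 4.** *Given an expression $\Phi$ and a rational $\tau$, the probability $\Pr_{\mu_0}[\Phi\ge\tau]$ can be estimated within a factor $1\pm\gamma$, with probability $1-\zeta$, in time polynomial in the input length, $1/\gamma$ and $\log(1/\zeta)$.*

In the next two lemmas, $\Gamma$ is tame and $y\in Y$ is rational. Running times are polynomial in $N$, $\kappa$, $1/\varepsilon$, $\log(1/\zeta)$ and the length of $y$. Let $B=4(N+2)$.

**Lemma 5.** *One can construct a distribution $\nu$ of full support on $\Theta$ that can be sampled and evaluated exactly. Its probabilities have encoding length $\mathrm{poly}(N)$, regardless of $y$. With probability at least $1-\zeta$,*
$$\frac{\mu_0(\theta)}{\nu(\theta)}\,F(\theta,y)\le B\,L(y)\qquad\forall\theta\in\Theta.\tag{4}$$

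For such $y$ and $\nu$, put
$$X(\theta)=\frac{\mu_0(\theta)}{\nu(\theta)}\,g(\theta,\sigma_y(\theta)).$$
A *batch* $\mathbf s=(\theta^1,\dots,\theta^K)$ consists of independent samples from $\nu$. It defines the polytope
$$P(\mathbf s)=\Big\{\frac1K\sum_{k=1}^K\beta_kX(\theta^k):\ \beta\in[0,1]^K\Big\}.$$
Inequality (4) controls $X$ only in the direction $(1,y)$. Even so, there is one good vector that almost every batch reproduces exactly, in all coordinates.

**Lemma 6.** *There is a batch size $K=\mathrm{poly}(N,1/\varepsilon,\log(1/\zeta))$, independent of $y$, for which one can compute $\nu$ as in Lemma 5 and a vector $x\in\mathbb Q^D$ such that, with probability at least $1-\zeta$:*

*(i) $\langle(1,y),x\rangle\ge(1-\varepsilon)L(y)$;*

*(ii) a fresh batch $\mathbf s$ has $x\in P(\mathbf s)$ with probability at least $1-\varepsilon/(D+1)$.*

*The encoding length of $x$ is $\mathrm{poly}(N,1/\varepsilon,\log(1/\zeta))$, regardless of $y$.*

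### 3.3 Near-Optimal Ex Ante Persuasive Schemes

We can now prove the main result.

**Theorem 2.** *Let $\Gamma$ be tame, with any number of receivers and independent action types, and let $\varepsilon\in(0,1)$. An exactly persuasive scheme of value at least $(1-\varepsilon)\mathrm{OPT}$ can be implemented in time $\mathrm{poly}(N,\kappa,1/\varepsilon)$. In the same time, $\mathrm{OPT}$ can be estimated within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. The algorithm has a preprocessing phase that does not look at the state. It then runs a planted scheme with $\delta=0$.

*Guessing the value.* The set of signatures is the convex hull of the signatures of deterministic schemes. These have encoding length $\mathrm{poly}(N)$, because all probabilities and payoffs have a common denominator of that length. The cone $Y^*$ is defined by inequalities with coefficients in $\{0,1\}$. The standard bounds relating vertices and facets [8, §6.2] therefore give a polynomial $p=p(N)$ such that $\mathrm{OPT}=0$ or $2^{-p}\le\mathrm{OPT}\le2^p$.

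We try all guesses $v=2^p(1-\varepsilon)^j$, $j\ge0$, that are at least $(1-\varepsilon)^22^{-p}$. If $\mathrm{OPT}>0$, one of them satisfies
$$(1-\varepsilon)^2\,\mathrm{OPT}\le v<(1-\varepsilon)\,\mathrm{OPT}.\tag{5}$$

*Generating vectors.* For each guess we run the ellipsoid method in the variable $y$, in the usual manner for an approximate oracle. A query $y\notin Y$ is answered by a violated constraint of $Y$. For a query $y\in Y$, we call Lemma 6 and store the triple $(y,\nu,x)$. If $y$ violates the inequality $x^0+\langle\,\cdot\,,x'\rangle\le v$, we return that inequality. Otherwise we abandon the guess. We also store the triple $(0,\mu_0,0)$, which trivially has property (ii).

The lengths of the returned inequalities are bounded independently of the queries. Hence the total number of calls is $\mathrm{poly}(N,1/\varepsilon,\log(1/\zeta))$. We can thus choose $\zeta$, with $\log(1/\zeta)$ polynomial, so that all calls succeed with probability at least $1-\varepsilon$.

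*Combining the vectors.* With the stored triples $(y^t,\nu_t,x_t)$, solve
$$\hat v=\max\Big\{\sum_t\alpha_tx_t^0:\ \ \sum_t\alpha_tx_t'\in Y^*,\ \ \sum_t\alpha_t=1,\ \ \alpha\ge0\Big\}.\tag{6}$$
This is an LP of polynomial size, by Farkas' lemma applied to the description of $Y$. The zero vector makes it feasible. By Carathéodory's theorem we may take an optimal $\alpha$ with at most $D+1$ positive entries. We run the planted scheme with these entries, the corresponding $\nu_t$, and the batch size $K$.

*Persuasiveness.* By Lemma 3, the scheme is exactly persuasive for every outcome of the preprocessing, including outcomes in which some call failed.

*Value.* Suppose that all calls succeeded. If $\mathrm{OPT}>0$, consider the guess (5). By Lemma 6(i) and (3), every query $y\in Y$ has $\langle(1,y),x\rangle\ge(1-\varepsilon)\mathrm{OPT}>v$. So every query is answered by a violated inequality. The run is then a valid run of Fact 1 on the infeasible system of all inequalities of the given length, and the returned inequalities have no common solution. By LP duality,
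$$\hat v=\min_{y\in Y}\max_t\,\langle(1,y),x_t\rangle>v\ge(1-\varepsilon)^2\,\mathrm{OPT}.$$
The bound $\hat v\ge(1-\varepsilon)^2\mathrm{OPT}$ also holds if $\mathrm{OPT}=0$.

Now draw the random list. By Lemma 6(ii) and a union bound, with probability at least $1-\varepsilon$ every $x_t$ in the support of $\alpha$ lies in the polytope of its batch. Let $\beta_{tk}\in[0,1]$ be the corresponding coefficients. Let $\psi_{tk}$ play $\sigma_{y^t}(\theta^{tk})$ with probability $\beta_{tk}$, and a Nash equilibrium for the state $\theta^{tk}$ otherwise. These equilibria are used only in the analysis. Then
$$\sum_{t,k}\omega_{tk}\,g(\theta^{tk},\psi_{tk})\ \in\ \sum_t\alpha_tx_t+(\mathbb R_{\ge0}\times Y^*).$$
So $\psi$ is feasible for the list LP and has value at least $\hat v$. The optimum of the list LP is always nonnegative. By Lemma 3, the planted scheme therefore has value at least $(1-\varepsilon)\hat v$. Since it is persuasive, we also get $\hat v\le\mathrm{OPT}/(1-\varepsilon)$, so $\hat v$ is the required estimate.

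Regard the preprocessing as part of the scheme's internal randomness. The result is a single persuasive scheme of value at least $(1-\varepsilon)^4\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

With a single receiver, no approximation is needed.

**Proposition 1.** *If $n=1$, then $\mathrm{OPT}$ can be computed, and an optimal persuasive scheme implemented, in time $\mathrm{poly}(N)$.*

## 4 Negative Result

Without tameness, OPT-EA is NP-hard for three receivers and a single state [2, 16]. The next two results concern two receivers, so their games are tame. In both, each uncertain action is available at only one node, and each path contains at most one such action. It is therefore immaterial whether types are attached to actions or to Nature's nodes in the auxiliary game of [2].

**Theorem 3.** *It is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}=1$ for two receivers. This holds even if they play a zero-sum game with integer payoffs of magnitude $O(N)$, $u_S\in\{0,1\}$, and each type is uniform on at most seven values. Moreover, unless NP ⊆ BPP:*

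*(i) no polynomial-time algorithm implements a persuasive scheme of value at least $\mathrm{OPT}/\mathrm{poly}(N)$;*

*(ii) no algorithm running in time $\mathrm{poly}(N,\log(1/\delta))$ implements a $\delta$-persuasive scheme of value at least $\mathrm{OPT}/2$.*

Thus $\kappa$ cannot be removed from Theorem 2. Likewise, the incentive error in Theorem 1(ii) can be neither removed nor made exponentially small. When $\kappa=1$, exact evaluation is still intractable.

**Theorem 4.** *Computing $\mathrm{OPT}$ is #P-hard under Turing reductions for two receivers, even in games of perfect information and depth two.*

## 5 Discussion

Under independent action types, the border for computing the optimal utility exactly lies between one receiver and two. For approximation with exact incentives, the number of receivers is not the deciding factor. Any number can be handled in a tame game whose uncertain actions are final. Two are already intractable if one of them takes a hidden uncertain action and then moves again.

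The polynomial in Theorem 2 has high degree, and we have not tried to reduce it. We leave open whether the estimate of $\mathrm{OPT}$ can be derandomized. Theorem 4 concerns the optimal value, and does not decide whether an exactly optimal scheme can be sampled when $\kappa=1$.

## References

[1] G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.

[2] A. Celli, S. Coniglio and N. Gatti. Bayesian persuasion with sequential games. arXiv:1908.00877, 2019. Conference version: Private Bayesian persuasion with sequential games, *AAAI*, 2020. Theorem numbers refer to the arXiv version.

[3] A. Celli, S. Coniglio and N. Gatti. Computing optimal ex ante correlated equilibria in two-player sequential games. *AAMAS*, 2019.

[4] F. Chu and J. Halpern. On the NP-completeness of finding an optimal strategy in games with common payoffs. *International Journal of Game Theory*, 2001.

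[5] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.

[6] K. Fujii and S. Sakaue. Algorithmic Bayesian persuasion with combinatorial actions. *AAAI*, 2022.

[7] P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *EC*, 2015.

[8] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

[10] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[11] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters*, 2014.

[12] K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026. arXiv:2406.18224.

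[13] D. Štefankovič, S. Vempala and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 2012.

[14] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

[15] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

[16] B. von Stengel and F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research*, 2008.

[17] B. H. Zhang and T. Sandholm. Polynomial-time optimal equilibria with a mediator in extensive-form games. *NeurIPS*, 2022.

## A Omitted Proofs

### Proof of Lemma 1

We first fix $\theta$ and write $F(\theta,y)$ using sums and maxima. We then add the branches. Let $\sigma_{-i}[h,e]$ indicate that $\sigma$ selects every action on the path from $h$ to $e$ that does not belong to $i$.

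*After a deviation.* For a public node $h$ and a receiver $i$, let
$$W_i(h)=\max_\sigma\sum_{z\text{ below }h}\sigma_{-i}[h,z]\cdot\big(-y_i(q_i(z))\,u_i(z,\theta)\big).$$
At a leaf this is a single term. Otherwise, the stage of $h$ and the subtrees of its exits have pairwise disjoint infosets, so
$$W_i(h)=\max_\sigma\sum_{e\in E(h)}\sigma_{-i}[h,e]\,W_i(e).$$
By tameness, one of the following cases applies.

(a) Receiver $i$ is not a mover. Then $W_i(h)=\max_{e}W_i(e)$.

(b) Receiver $i$ is a mover and the stage is simultaneous. Exits correspond to action profiles, and $W_i(h)=\max_{a_{-i}}\sum_{a_i}W_i(e(a_i,a_{-i}))$.

(c) The movers are $i$ and one opponent $j$. Then $W_i(h)=V(q_j(h))$, where
$$V(q)=\sum_{e\in E(h):\,q_j(e)=q}W_i(e)\ +\ \sum_{I}\ \max_{a\in A(I)}V(qa).\tag{7}$$
Here $I$ ranges over the infosets of $j$ in the stage whose sequence is $q$. This is the best-response recursion for a player with perfect recall.

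*Along the recommended path.* We have $F=\max_z\Phi_z$, where $\Phi_z$ is the maximum of (1) over profiles with $z(\sigma)=z$. Fix $z$.

Every other leaf $z'$ lies below a unique node $e$ that is off the path to $z$ and is an exit of a stage on that path. Let $i(e)$ be the receiver who moves where the paths to $e$ and $z$ split. If $z(\sigma)=z$, then $\sigma_{-i}[z']=0$ for all $i\ne i(e)$. Consequently
$$\Phi_z=u_S(z,\theta)+\sum_i\big(y_i(q_\emptyset)-y_i(q_i(z))\big)u_i(z,\theta)+\sum_hR_h.\tag{8}$$
The last sum is over the nonterminal public nodes on the path, and
$$R_h=\max_{\sigma:\,z(\sigma)=z}\ \sum_{e\in E(h)\text{ off the path}}\sigma_{-i(e)}[h,e]\,W_{i(e)}(e).$$

If the stage is simultaneous and the path takes the profile $a^*$, then
$$R_h=\sum_i\sum_{a_i\ne a_i^*}W_i(e(a_i,a^*_{-i})).$$
Otherwise the stage has two movers $i$ and $j$. The terms with $i(e)=i$ depend only on $\sigma_j$, and the others only on $\sigma_i$. The condition $z(\sigma)=z$ constrains each plan separately. Hence $R_h=V^i+V^j$. Here $V^i$ is given by (7), keeping only off-path exits with $i(e)=i$, and replacing the maximum at each infoset on the path by the path's action. The term $V^j$ is symmetric.

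In the formula for $\Phi_z$ each exit is used at most once, so the formula has polynomial size. Evaluating it and tracing the maximizers, with ties broken in a fixed order, proves (i).

*Adding branches.* To *read* an action is to branch on it, unless an enclosing branch already does. We read actions in three places.

- At the top of $\Phi_z$, read all nonfinal actions and all actions on the path to $z$. There are at most $\kappa N$ profiles.
- At the start of each operand of a maximum, read the actions that this operand stands for. These are the path to $e$ in (a), the profile $a_{-i}$ in (b), and the action $a$ in (7).
- Directly above each $W_i(e)$, read whatever remains on the path to $e$. This is at most one action, a final action of $i$. It is the last action of $q_i(e)$.

Every payoff term is now a constant. Apart from those read at the top, the actions read above any gate lie on one path of $\Gamma$. So each gate is copied at most $\kappa N^2$ times.

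It remains to check that different summands of a sum read disjoint sets of actions. In (8) they concern disjoint stages and subtrees. Within a stage each exit is used at most once, so only the actions of that stage matter. In a simultaneous stage, different summands read different actions $a_i$.

In (7), each action of $j$ is read in one place only. Consider exits $e,e'$ that occur in different summands of $V(q)$. The sequences $q_j(e)$ and $q_j(e')$ visit no common infoset after $q$, so the paths to $e$ and $e'$ cannot split at a node of $j$. They split at a node of $i$, and thus $q_i(e)\ne q_i(e')$. Distinct sequences have distinct last actions, as required.

Finally, consider $V^i+V^j$. Say that an action *conforms* if the sequence ending in it never takes a different action from the path to $z$ at an infoset on that path. Within the stage, $V^i$ reads only conforming actions of $j$ and nonconforming actions of $i$. For $V^j$ the roles are reversed. The two sets are disjoint, which proves (ii). ∎

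### Proof of Lemma 2

Choosing a Nash equilibrium in each listed state gives a feasible solution. The dual LP is
$$\min\Big\{\sum_k\omega_kv_k+\delta\sum_iy_i(q_\emptyset):\ \ y\in Y,\ \ v_k\ge\langle(1,y),g(\theta^k,\sigma)\rangle\ \ \forall k,\sigma\Big\}.$$
It has polynomially many variables. Membership in $Y$ is checked directly, and Lemma 1(i) separates the other constraints. Apply Fact 1. ∎

### Proof of Lemma 3

The distributions $\psi_{tk}$ are fixed functions of the list. Given the position $(t,k)$, the list built by the scheme has density $\mu_0(\theta^{tk})/\nu_t(\theta^{tk})$ with respect to the random list. Hence the signature of the scheme is
$$\sum_{t,k}\frac{\alpha_t}{K}\,\mathbb E\Big[\frac{\mu_0(\theta^{tk})}{\nu_t(\theta^{tk})}\,g(\theta^{tk},\psi_{tk})\Big]=\mathbb E\Big[\sum_{t,k}\omega_{tk}\,g(\theta^{tk},\psi_{tk})\Big],$$
with expectations over the random list. The vector in the last bracket always satisfies (2), and its first coordinate is the optimum of the list LP. Both claims follow. ∎

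### Proof of Theorem 1

Lemmas 1(i), 2 and 3 use neither independence nor the form in which payoffs depend on the state. Part (i) is Lemma 2 with weights $\mu_0(\theta)$ and $\delta=0$.

For (ii), use the planted scheme with $T=1$, $\nu_1=\mu_0$, $\delta=\varepsilon$ and $K=\lceil2\varepsilon^{-2}(D+\ln(1/\varepsilon))\rceil$. All weights equal $1/K$. Let $\varphi^*$ be an optimal persuasive scheme. There are at most $2^D$ constraints in Definition 2. Under $\varphi^*$, each is the nonnegative mean of a function of $\theta$ with values in $[-1,1]$.

By Hoeffding's inequality, the choice $\psi_k=\varphi^*_{\theta^k}$ is feasible for the list LP except with probability $2^De^{-K\varepsilon^2/2}\le\varepsilon$. Its objective value lies in $[0,1]$ and has mean $\mathrm{OPT}$. So the expected optimum is at least $\mathrm{OPT}-\varepsilon$, and Lemma 3 applies. ∎

### Proof of Lemma 4

Fact 2 also estimates the $\mu_0$-probability of a decomposable circuit whose inputs are events $\theta_a=t$. To see this, round each marginal to a dyadic distribution, changing each probability by a factor within $1\pm\gamma/(8N)$. Generate $\theta_a$ from its own block of uniform bits by assigning an interval to each type. An interval of $b$-bit strings is a union of at most $2b$ subcubes. Substituting these unions preserves decomposability and polynomial size.

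Let $s$ be the size of $\Phi$ and put $\gamma'=\gamma/(10s)$. For a gate $v$, let $\Phi_v$ be its subexpression and $s_v$ its size. Working upwards, we construct:

- a set $G_v$ of $O(N/\gamma')$ thresholds;
- a function $\Psi_v\le\Phi_v$ with values in $G_v$;
- for each $\tau\in G_v$, a gate of a decomposable circuit for the event $\Psi_v\ge\tau$, involving only actions read in $\Phi_v$.

This is trivial for constants. At another gate $v$, apply its operation to the functions $\Psi$ of its operands, and call the result $\Psi'$. It takes values in an explicit set $G'$ of polynomial size. The event $\Psi'\ge\tau$ is expressed as follows, where $l$ and $r$ are the operands of a binary gate.

- For a maximum, it is the OR of the two operands' events.
- For a sum, it is the OR of $(\Psi_l\ge\tau_1)\wedge(\Psi_r\ge\tau_2)$ over thresholds with $\tau_1+\tau_2\ge\tau$.
- For a branch on $a$, it is the OR of $(\theta_a=t)\wedge(\Psi_t\ge\tau)$ over $t\in\Theta_a$.

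The AND gates are decomposable by the definition of an expression.

Estimate $\Pr[\Psi'\ge\tau]$ for each $\tau\in G'$, within a factor $1+\gamma'$ in either direction. Group the thresholds with a positive estimate by the integer part of its logarithm to base $1+\gamma'$. Positive probabilities are at least $2^{-N}$, so there are $O(N/\gamma')$ groups. (We clip positive estimates to $[2^{-N},1]$, so this holds even after a failure.) Let $G_v$ contain $\min G'$ and the largest threshold of each group. Let $\Psi_v$ be $\Psi'$ rounded down to $G_v$.

For $\tau\in G_v$, the events $\Psi_v\ge\tau$ and $\Psi'\ge\tau$ coincide. Within a group, true probabilities differ by a factor of at most $(1+\gamma')^3$. Therefore
$$\Pr[\Psi_v\ge\tau]\ge(1-3\gamma')\Pr[\Psi'\ge\tau]\qquad\forall\tau\in\mathbb R.$$

We claim by induction that $\Pr[\Psi_v\ge\tau]\ge(1-3\gamma's_v)\Pr[\Phi_v\ge\tau]$ for all $\tau$. At a branch, average over the type. At a sum, the operands are independent, so we can condition on one and replace the other, and then do the reverse. At a maximum, the probability lost before rounding is at most
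$$\Pr[\Phi_l\ge\tau>\Psi_l]+\Pr[\Phi_r\ge\tau>\Psi_r]\le3\gamma'(s_l+s_r)\Pr[\Phi_v\ge\tau].$$
In each case, rounding costs a further factor $1-3\gamma'$, which proves the claim.

Output the estimate of $\Pr[\Psi_{\rm root}\ge\tau]$. Each gate of $\Phi$ adds polynomially many gates to the circuit, and each threshold is a sum of at most $s$ constants. A union bound over the polynomially many estimates gives the stated confidence. ∎

### Proof of Lemma 5

Build the expression for $F=F(\cdot,y)$. Replacing its branches by maxima computes $F_{\max}=\max_\theta F(\theta)$, since the operands of each sum depend on disjoint sets of types. Put $\tau_j=2^{-j}F_{\max}$ for $j=0,\dots,N$. By (3) and $\mu_0\ge2^{-N}$, we have $\tau_N\le L(y)$.

For each $j$ we define a distribution $\nu^j$ by the reduction of sampling to counting [9]. Order the actions. For an assignment $\rho$ of types to an initial segment, let $p(\rho)=\Pr[F\ge\tau_j\mid\rho]$. Substituting $\rho$ into an expression gives an expression. So Lemma 4 provides an estimate $\tilde p(\rho)$, rounded to $O(N)$ bits, within a factor $\lambda=1+1/(4N)$ of $p(\rho)$ in either direction.

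There are $2^{O(N)}$ pairs $(j,\rho)$. Run the estimator with failure probability $\zeta2^{-O(N)}$, and fix one random string for all pairs. Then $\tilde p$ is a deterministic function, and with probability at least $1-\zeta$ it is accurate everywhere.

The distribution $\nu^j$ draws the types in order. After $\rho$, it gives the next action $a$ the type $t$ with probability proportional to $\tilde\pi_a(t)\tilde p(\rho t)$. If all these numbers vanish, it uses $\tilde\pi_a$.

Suppose the estimates are accurate and $F(\theta)\ge\tau_j$. Each step towards $\theta$ then has probability at least $\lambda^{-2}\tilde\pi_a(t)\,p(\rho t)/p(\rho)$. The product telescopes, and $\lambda^{2N}<2$, so
$$\nu^j(\theta)\ge\frac{\mu_0(\theta)}{2\Pr[F\ge\tau_j]}.$$

Let $\nu$ be the uniform mixture of $\mu_0,\nu^0,\dots,\nu^N$. It has full support, and its probabilities are exactly computable and have length $\mathrm{poly}(N)$.

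If $F(\theta)\le\tau_N$, then (4) follows from $\mu_0/\nu\le N+2$. Otherwise $\tau_j\le F(\theta)\le2\tau_j$ for some $j$, and Markov's inequality gives
$$\frac{\mu_0(\theta)}{\nu(\theta)}F(\theta)\le4(N+2)\,\tau_j\Pr[F\ge\tau_j]\le B\,L(y).\qquad∎$$

### Proof of Lemma 6

Construct $\nu$ with failure probability $\zeta/3$, and assume (4). Put
$$c=(1,y),\qquad M=B\,L(y),\qquad \varepsilon'=\frac{\varepsilon}{D+1},\qquad \gamma=\frac{\varepsilon}{DB}.$$
Under $\nu$, the variable $\langle c,X\rangle$ lies in $[0,M]$ and has mean $L(y)$.

Choose a polynomially bounded $m\ge D$ with $Dm^D(1-\varepsilon')^{m-D}\le\zeta/3$. Choose $K$ by Fact 3, for accuracy $\gamma$ and failure probability $\zeta/(3m)$. Draw $m$ independent batches. Let $X_{jk}$ be the value of $X$ at the $k$-th state of batch $j$, and let $P_j$ be the polytope of that batch.

Order $\mathbb R^D$ by $\langle c,\cdot\rangle$, breaking ties lexicographically. For nonempty $J\subseteq[m]$, let $x_J$ be the largest point of $\bigcap_{j\in J}P_j$. It exists because this polytope contains $0$. Output $x=x_{[m]}$, which is found by linear programming. It is a vertex of a polytope determined by the vectors $X_{jk}$ alone. These have length $\mathrm{poly}(N)$, which bounds the length of $x$ regardless of $y$.

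*A few batches determine $x$.* The set $C$ of points strictly larger than $x$ is convex and nonempty, and it misses $\bigcap_jP_j$. By Helly's theorem, some $D+1$ or fewer of the sets $C,P_1,\dots,P_m$ have empty intersection. One of them is $C$, because all $P_j$ contain $0$. Hence $x=x_J$ for some $J$ with $1\le|J|\le D$.

*Property (ii).* This is the argument of the scenario approach [1]. Fix $J$ with $1\le|J|\le D$, and condition on its batches. Suppose $x_J$ violates (ii). Then it lies in all the remaining $P_j$ with probability at most $(1-\varepsilon')^{m-D}$. There are at most $Dm^D$ sets $J$. So the output violates (ii) with probability at most $\zeta/3$.

*Property (i).* Let $\chi(t)=\min\{\max\{t,0\},M\}$. This function is subadditive, and $\chi(t)=\int_0^M\mathbf 1[t>r]\,dr$. By Fact 3, except with probability $\zeta/3$,
$$\frac1K\sum_k\chi(\langle w,X_{jk}\rangle)\ \ge\ \mathbb E_\nu\,\chi(\langle w,X\rangle)-\gamma M\qquad\forall w\in\mathbb R^D,\ j\in[m].$$
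Take $J$ with $|J|\le D$ and $x=x_J$. Dualize the equations $x=\frac1K\sum_k\beta_{jk}X_{jk}$, $j\in J$, in the LP that maximizes $\langle c,\cdot\rangle$. Strong duality gives vectors $c_j$ with $\sum_{j\in J}c_j=c$ and
$$\langle c,x\rangle=\sum_{j\in J}\frac1K\sum_k\max\{\langle c_j,X_{jk}\rangle,0\}.$$
Therefore
$$\langle c,x\rangle\ \ge\ \sum_{j\in J}\mathbb E_\nu\,\chi(\langle c_j,X\rangle)-D\gamma M\ \ge\ \mathbb E_\nu\,\chi(\langle c,X\rangle)-\varepsilon L(y)\ =\ (1-\varepsilon)L(y).\qquad∎$$

### Proof of Proposition 1

With one receiver, all infosets are singletons and a plan amounts to a leaf. A scheme is persuasive if and only if $\mathbb E\,u_1\ge r^*$, where $r^*=\max_z\mathbb E\,u_1(z,\theta)$ can be read off the table.

Each ordering of the table's rows defines a *priority rule*: recommend the leaf of the first row that is consistent with $\theta$. Any linear function of $(\mathbb E\,u_S,\mathbb E\,u_1)$ is maximized, over all schemes, by the rule that sorts the rows by that function. So mixtures of priority rules attain every attainable pair.

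For any set of rows, the probability that none is consistent with $\theta$ can be computed by recursion over pairs consisting of a node and the types on the path to it. We average over the type of each action, and multiply over the actions at a node, whose subtrees are independent. Applying this to the initial segments of an ordering gives the probability that each row is selected. This yields the rule's two expected utilities, with length $\mathrm{poly}(N)$.

The LP over mixtures of priority rules has two constraints, and sorting separates its dual. Fact 1 gives an optimal mixture and its value. ∎

### Proof of Theorem 3

We reduce from 3SAT, with $m$ clauses of three distinct variables each. The receivers play a zero-sum game. Receiver 2 publicly chooses *Out*, *Gift* or *Test*. The sender earns 0 after Out, and 1 otherwise.

**Out** ends the game with payoff 0 for both receivers.

**Gift** leads to the game $G_{3m}$, defined recursively. The game $G_0$ pays 1 to receiver 1. In $G_k$, receiver 1 picks a row and receiver 2 simultaneously picks a column of
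$$\begin{pmatrix}G_{k-1}&0\\-1&1\end{pmatrix},$$
where the numbers are payoffs to receiver 1. If $G_{k-1}$ has value $w>0$, then $G_k$ has value $w/(w+2)$. Indeed, playing the first row with probability $2/(w+2)$ and the first column with probability $1/(w+2)$ makes both receivers indifferent. So $G_{3m}$ has size $O(m)$, and its value is
$$\eta=\frac1{2^{3m+1}-1}\le8^{-m}.$$

**Test** is a clause–variable game, in the style of [4, 16]. Receiver 1 picks a clause $C$, and then a variable $v$ of $C$. Receiver 2 sees only $v$ and announces a bit. The type $\theta_C$ of the action $C$ is uniform on the seven assignments to its variables that satisfy it. No other action is uncertain. Receiver 2 earns $1$ if the bit equals $\theta_C(v)$, and $-3m$ otherwise.

Let $\xi$ be the mixed strategy of receiver 1 that is optimal in Gift and picks a uniform pair $(C,v)$ in Test.

*Unsatisfiable formulas.* In Test, a plan of receiver 2 is a truth assignment, and it falsifies some clause. In every state it therefore fails on at least one of the $3m$ pairs. Against $\xi$ it earns at most
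$$\frac{(3m-1)-3m}{3m}=-\frac1{3m}\le-\eta.$$
In Gift, too, every plan earns at most $-\eta$ against $\xi$.

Take a $\delta$-persuasive scheme. Let $P$ be its value, which is the probability that Out is not recommended. Let $U$ be receiver 2's expected payoff. The deviation to Out gives $U\ge-\delta$. Receiver 1's deviation to $\xi$ gives $-U\ge\eta P-\delta$. Hence
$$P\le2\delta/\eta.\tag{9}$$
In particular, $\mathrm{OPT}=0$.

*Satisfiable formulas.* Fix a satisfying assignment, and let $\theta^*$ be the state in which every $\theta_C$ agrees with it. This state has probability $p=7^{-m}>\eta$. Consider the following scheme.

- Receiver 1 is always recommended an independent sample from $\xi$.
- In state $\theta^*$, receiver 2 is recommended Test with the satisfying assignment.
- In every other state, receiver 2 is recommended Gift, with an independent sample from her optimal strategy.

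Every plan of receiver 1 earns $-1$ in state $\theta^*$, and at most $\eta$ in the other states. Following the scheme attains these bounds.

Receiver 2 earns $p-(1-p)\eta>0$ by following the scheme. Deviating to Out earns 0, and deviating to Gift earns at most $-\eta$. In Test, a fixed bit differs from $\theta_C(v)$ with probability at least $3/7$, so a deviation earns at most $(4-9m)/7<0$. The scheme is thus persuasive, and $\mathrm{OPT}=1$.

*Consequences.* The value of an implemented scheme can be estimated by running it on sampled states. An algorithm as in (i) has value 0 on unsatisfiable formulas, and value at least $1/\mathrm{poly}(N)$ on satisfiable ones. For (ii), take $\delta=\eta/8$, so that $\log(1/\delta)=O(m)$. By (9), the value is at most $1/4$ on unsatisfiable formulas, while it is at least $1/2$ on satisfiable ones. Either algorithm would put 3SAT in BPP. ∎

### Proof of Theorem 4

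The reduction passes through the polytope of first moments of bounded functions on the cube, following [5, 7].

For a rational $b\in[-1,1]^m$, consider this zero-sum game of perfect information. Receiver 2 chooses *Out*, with payoff 0, or *In*. After In, receiver 1 chooses $j\in\{0,1,\dots,m\}$. Action $0$ pays 0. Action $j\ge1$ has a uniform type $\theta_j\in\{-1,1\}$ and pays $\theta_j-b_j$ to receiver 1. The sender earns 1 after In, and 0 after Out. Write $\mathrm{OPT}(b)$ for the optimal value.

Let $f(\theta)$ be the probability that a scheme recommends In. In a persuasive scheme, receiver 1's expected payoff is at most 0, since receiver 2 can deviate to Out. Receiver 1's constraints then give
$$\mathbb E[f(\theta)(\theta_j-b_j)]\le0\qquad(j=1,\dots,m).\tag{10}$$
Conversely, any $f:\Theta\to[0,1]$ satisfying (10) gives a persuasive scheme, by always recommending action 0 to receiver 1. So $\mathrm{OPT}(b)$ is the maximum of $\mathbb Ef$ subject to (10). Since (10) is preserved when $f$ is scaled down,
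$$\mathcal C:=\big\{b\in[-1,1]^m:\mathrm{OPT}(b)\ge\tfrac12\big\}=\big\{b\in[-1,1]^m:\ b\ge2\,\mathbb E[f(\theta)\theta]\text{ for some }f\text{ with }\mathbb Ef=\tfrac12\big\}.$$

This is a polytope, and it contains $[0,1]^m$, as the choice $f\equiv1/2$ shows. An oracle for $\mathrm{OPT}$ decides membership in $\mathcal C$. Given a membership oracle for a convex body with known inner and outer balls, a linear function can be minimized over it to error $\gamma$ in oracle time polynomial in the input length and $\log(1/\gamma)$ [8, §4.3].

Let $w\in\mathbb N^m$. By the symmetry of $\langle w,\theta\rangle$,
$$\min_{b\in\mathcal C}\langle w,b\rangle=\min_{\mathbb Ef=1/2}2\,\mathbb E[f(\theta)\langle w,\theta\rangle]=-\mathbb E|\langle w,\theta\rangle|.$$
The minimizer takes the values $1$, $1/2$ and $0$ where $\langle w,\theta\rangle$ is negative, zero and positive, respectively. The minimum is a multiple of $2^{-m}$, so the oracle lets us compute it exactly.

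Finally, let $\theta_{m+1}$ be one more uniform sign. Since $\langle w,\theta\rangle$ is an integer,
$$\mathbb E|\langle w,\theta\rangle+\theta_{m+1}|-\mathbb E|\langle w,\theta\rangle|=\Pr[\langle w,\theta\rangle=0].$$
Two such computations therefore count the solutions of the Partition instance $w$, which is #P-hard. ∎
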